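# EXACT SEMIDEFINITE FORMULATIONS OF SINGLE-SNAPSHOT ATOMIC DECOMPOSITION WITH UNRESTRICTED POLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study atomic decomposition over the normalized null vectors of a matrix pencil when the complex parameter ranges over the whole closed plane, rather than a line or circle. The main result is that, for every pencil of generic nullity one, the single-snapshot problem has an exact semidefinite formulation. Its size depends on the pencil but not on the data. The proof gives a uniform, though not explicit, degree bound for sums of squares on the sphere, for compact families of nonnegative polynomials without complex triple zeros. We also show that for complex exponentials of sufficiently large length, no semidefinite representation exists with two or more snapshots. The method is applied to an atomic norm from system identification and to symmetric binary tensors.

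*Index Terms*— Atomic norm, matrix pencil, semidefinite representation, sums of squares, damped exponentials.

## 1. INTRODUCTION

Many gridless estimation methods solve a problem of the form

$$\begin{array}{ll}\text{minimize} & f\big(\sum_{k=1}^r a_kx_k^H\big)+\sum_{k=1}^r\|x_k\|_2\\ \text{subject to} & a_k\in\mathcal D,\quad k=1,\ldots,r.\end{array}\tag{1}$$

The variables are the atoms $a_k\in\mathbf C^n$, the coefficients $x_k\in\mathbf C^m$, and $r$. We call $m$ the number of snapshots. For undamped complex exponentials, (1) reduces to a semidefinite program (SDP) with a Toeplitz constraint [3, 4]. Chao and Vandenberghe [1, 2] extended this reduction to

$$\mathcal D=\{a\in\mathbf C^n\mid \|a\|_2=1,\ (\lambda G-F)a=0,\ \lambda\in\mathcal C\},\tag{2}$$

where $\lambda G-F$ is any matrix pencil and $\mathcal C$ is a segment of a line or circle. Their proof describes the cone generated by the matrices $aa^H$, and therefore treats all $m$ at once.

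In this paper we ask what happens when the constraint on $\lambda$ is removed, so that $\mathcal C=\mathbf C\cup\{\infty\}$. For exponentials, this means that frequencies and damping factors are both unknown. Deleting the corresponding constraints from the SDP of [1] leaves only the trace norm, so a different formulation is needed.

Earlier work suggests that there is none. Closed convex hulls of semialgebraic curves are semidefinite representable [7], but this fails for two-dimensional sets [8, 9]. Hildebrand [6] gave a semidefinite description of the cone generated by $aa^H$, with $a=(1,\lambda,\ldots,\lambda^{n-1})$ and $\lambda$ unrestricted, for $n\le4$. Every nonnegative polynomial on the Riemann sphere is a sum of squares [10], and moment relaxations [11] converge finitely for generic data [12]. However, the degrees of the squares cannot be bounded in terms of the degree of the polynomial [13], so these results do not yield a single SDP.

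We show that the answer depends on the number of snapshots. For $m=1$ there is an exact SDP for every pencil of generic nullity one, of any size. For $m\ge2$ there is none for long exponentials. In particular, the cone generated by $aa^H$ then has no semidefinite representation, although the single-snapshot norm does. The reason is that the dual polynomials for one snapshot cannot have triple zeros, even at complex points, outside a fixed curve. We prove that this property restores uniform degree bounds, using the method that Scheiderer introduced for curves [7].

The dictionary is defined in §2.1 and the results are stated in §2.2. The degree bound is proved in §2.3 and the negative result in §2.4. Section 3 contains two examples, and section 4 discusses limitations.

## 2. SEMIDEFINITE OPTIMIZATION FORMULATION

### 2.1. Dictionary

Let $a(\lambda)=c_0+c_1\lambda+\cdots+c_d\lambda^d$, with $c_i\in\mathbf C^n$ and $d\ge1$. We make the following assumption.

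**(A)** The vectors $a(\lambda)$, $a'(\lambda)$ are linearly independent for every $\lambda\in\mathbf C$, and so are $c_d$, $c_{d-1}$.

With the convention $a(\infty)=c_d$, define

$$\mathcal D=\{\gamma\,a(\lambda)/\|a(\lambda)\|_2\mid |\gamma|=1,\ \lambda\in\mathbf C\cup\{\infty\}\}.\tag{3}$$

The atomic norm $\|y\|_{\mathcal D}$ is the minimum of $\sum_k|x_k|$ over all decompositions $y=\sum_kx_ka_k$ with $a_k\in\mathcal D$. It is $+\infty$ outside the span of $\mathcal D$.

Suppose $\lambda G-F$ has nullity one for generic $\lambda$. By the Kronecker canonical form [14], it has a polynomial null vector $a(\lambda)$ with linearly independent coefficients. This vector spans the nullspace for all but finitely many $\lambda$, and it satisfies (A) unless it is constant. The dictionary (2) with $\mathcal C=\mathbf C\cup\{\infty\}$ is thus the union of (3) and the unit spheres of finitely many subspaces.

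Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in each of $\lambda$ and $\bar\lambda$, and let $b_k$ be the vector of its $(k+1)^2$ monomials. Under the stereographic projection

$$s=\frac{(\lambda+\bar\lambda,\ -\mathrm j(\lambda-\bar\lambda),\ 1-\lambda\bar\lambda)}{1+\lambda\bar\lambda},\tag{4}$$

the functions $p/(1+|\lambda|^2)^k$ with $p\in\mathcal P_k$ are the polynomials of degree at most $k$ on the unit sphere $S^2$ (see [6]). A Hermitian matrix $\eta\in\mathbf H^{2k+1}$ defines a linear functional on $\mathcal P_{2k}$ by $L_\eta(\lambda^i\bar\lambda^l)=\eta_{il}$. We apply it to matrices elementwise.

Finally, define

$$\Omega=\|a\|_2^2\,\|a'\|_2^2-|a^Ha'|^2.$$

This is the sum of the squared moduli of the $2\times2$ minors of $[\,a\ \ a'\,]$. Hence $\Omega\in\mathcal P_{2d-2}$, and (A) says that

$$D=\Omega/(1+|\lambda|^2)^{2d-2}$$

is a positive polynomial on $S^2$. For an integer $N\ge d/4$ we put

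$$k=2dN,\qquad \omega_N=\Omega^{2N}(1+|\lambda|^2)^{4N-d}.$$

The entries of $\omega_Naa^H$ then belong to $\mathcal P_{2k}$.

### 2.2. Main results

**Theorem 2.1** *Suppose $a(\lambda)$ satisfies (A). There is an integer $N_0$, depending only on $a(\lambda)$, such that for all $N\ge N_0$ problem (1), with $m=1$ and dictionary (3), is equivalent to*

$$\begin{array}{ll}\text{minimize} & f(y)+(\operatorname{tr}X+z)/2\\ \text{subject to} & X=L_\eta(\omega_Naa^H),\qquad L_\eta(b_kb_k^H)\succeq0\\[2pt] & \begin{bmatrix}X&y\\y^H&z\end{bmatrix}\succeq0,\end{array}\tag{5}$$

*with variables $y\in\mathbf C^n$, $z\in\mathbf R$, $X\in\mathbf H^n$, $\eta\in\mathbf H^{2k+1}$. More precisely, for every $y$ the minimum of $(\operatorname{tr}X+z)/2$ over the other variables is $\|y\|_{\mathcal D}$.*

The theorem gives an exact SDP for every pencil of generic nullity one. Each of the finitely many exceptional subspaces in §2.1 only adds a variable $y_l$ in that subspace to the decomposition, and a term $\|y_l\|_2$ to the objective.

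The restriction to one snapshot cannot be removed. A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality.

**Theorem 2.2** *There is an $n_0$ with the following property. If $n\ge n_0$, $m\ge2$, and $a(\lambda)=(1,\lambda,\ldots,\lambda^{n-1})$, then the set*

$$\operatorname{conv}\{ax^H\mid a\in\mathcal D,\ x\in\mathbf C^m,\ \|x\|_2=1\}\tag{6}$$

*is not semidefinite representable.*

For $m=2$, the set (6) is also the single-snapshot unit ball for the direct sum of two copies of the pencil that defines the exponentials. So the restriction to nullity one cannot be removed either.

Theorem 2.1 is a consequence of the next lemma. For a real polynomial $D$ that is positive on $S^2$, let

$$A=\mathbf R[s_1,s_2,s_3,1/D]/(s^Ts-1),\qquad M=\{s\in\mathbf C^3\mid s^Ts=1,\ D(s)\ne0\}.$$

**Lemma 2.1** *Let $g_t\in A$ depend polynomially on $t\in\mathbf R^p$, and let $\mathcal T\subset\mathbf R^p$ be compact and semialgebraic. Assume that*

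*(a) $g_t\ge0$ on $S^2$ for all $t\in\mathcal T$;*

*(b) there is no $t\in\mathbf C^p$ for which $g_t$ vanishes, with its first and second derivatives, at a point of $M$.*

*Then there is a finite-dimensional subspace $U\subset A$ such that every $g_t$, $t\in\mathcal T$, is a sum of squares of elements of $U$.*

*Proof of Theorem 2.1.* Let $y=\sum_ix_ia_i$ with $a_i\in\mathcal D$. Take $X=\sum_i|x_i|a_ia_i^H$ and $z=\sum_i|x_i|$. Take for $L_\eta$ a nonnegative combination of the evaluations of $p/(1+|\lambda|^2)^{2k}$ at the corresponding points of $S^2$, with weights chosen so that $X=L_\eta(\omega_Naa^H)$. This point is feasible in (5), and $(\operatorname{tr}X+z)/2=\sum_i|x_i|$.

For the converse, let $\mathcal T$ be the set of vectors $q$ in the span of $\mathcal D$ with $|q^Ha(\lambda)|\le\|a(\lambda)\|_2$ for all $\lambda$. It is compact and semialgebraic. We apply lemma 2.1, with $t=(\operatorname{Re}q,\operatorname{Im}q)$, to

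$$g_t=\frac{\|a\|_2^2-|q^Ha|^2}{(1+|\lambda|^2)^d}.$$

Condition (a) is the definition of $\mathcal T$.

To check (b), replace $\bar\lambda$ in (4) by an independent variable $\zeta$. This identifies the complex sphere with the complement of the curve $1+\lambda\zeta=0$ in $(\mathbf C\cup\{\infty\})^2$. For complex $t$, the numerator of $g_t$ has the form

$$w(\lambda,\zeta)-q_1(\lambda)q_2(\zeta),\qquad w=\bar a(\zeta)^Ta(\lambda),$$

where $\bar a$ has the conjugate coefficients and $q_1,q_2$ are polynomials of degree at most $d$. At a triple zero we would have

$$\begin{bmatrix}w&w_\zeta\\w_\lambda&w_{\lambda\zeta}\end{bmatrix}=\begin{bmatrix}q_1\\q_1'\end{bmatrix}\begin{bmatrix}q_2&q_2'\end{bmatrix}.\tag{7}$$

The determinant on the left is $\Omega$, and the right-hand side is singular. Hence $D=0$, and the point is not in $M$. If $\lambda$ or $\zeta$ is infinite, the same argument applies after reversing the polynomials in that variable. This proves (b).

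The spaces $\{p/(\Omega^N(1+|\lambda|^2)^{2N})\mid p\in\mathcal P_{2dN},\ p\text{ real-valued}\}$ increase with $N$, and their union is $A$. So for all large $N$ and all $q\in\mathcal T$,

$$\omega_N\big(\|a\|_2^2-|q^Ha|^2\big)=\sum_ip_i^2\tag{8}$$

with real-valued $p_i\in\mathcal P_k$. Apply $L_\eta$ to (8) at a feasible point of (5). This gives $q^HXq\le\operatorname{tr}X$, and therefore

$$\operatorname{Re}q^Hy\le(q^HXq+z)/2\le(\operatorname{tr}X+z)/2.$$

The vector $y$ lies in the range of $X$, and hence in the span of $\mathcal D$. The maximum of the left-hand side over $\mathcal T$ is therefore $\|y\|_{\mathcal D}$. $\square$

### 2.3. Uniform degree bound

All rings in this section are $\mathbf R$-algebras. An element is called *psd* if its image under every homomorphism to a real closed field is nonnegative. We use three facts.

**(F1)** Suppose that for every element $h$ of a ring, $K-h$ is a sum of squares for some integer $K$. Then an element that is a sum of squares in the localization at every maximal ideal is a sum of squares. This is the Archimedean local-global principle [10, theorem 2.8].

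**(F2)** A psd unit in a local ring is a sum of squares [15].

**(F3)** If $g$ is psd in a local ring and is a sum of squares modulo $g^2$, then it is a sum of squares [15].

The third fact follows from the second. If $g$ is not a unit and $g=\sigma+hg^2$, then $e=1+g(1-h+h^2)$ is a psd unit, and $eg=\sigma+g^2+h^2g^2$.

Let $V$ be a convex subring of a real closed field $R$. It is a Henselian valuation ring with real closed residue field, and so are its localizations. Denote its maximal ideal by $\mathfrak m$ and its residue field by $\kappa$. Let $C$ be the local ring of a smooth $V$-algebra at a prime containing $\mathfrak m$. We need the following standard results [16].

**(S1)** Every $\kappa$-point of a smooth $V$-algebra lifts to a $V$-point.

**(S2)** The local ring of an étale algebra over a valuation ring, at a prime over the maximal ideal, is a valuation ring with the same value group.

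**(S3)** If $h\in C$ is a nonzerodivisor modulo $\mathfrak m$, then it is a nonzerodivisor in $C$, and $C/hC$ is torsion-free over $V$.

**(S4)** If $C/hC$ is finite-dimensional over $\kappa$ modulo $\mathfrak m$, then it is a finite $V$-module, and hence Henselian.

The next lemma adapts the local step of [7], where the curve is defined over $\mathbf R$, to curves defined over $V$.

**Lemma 2.2** *Let $C_0$ be a smooth $V$-algebra of relative dimension one, and $C$ its localization at a maximal ideal containing $\mathfrak m$. Every psd element $g\in C_0$ is a sum of squares in $C$.*

*Proof.* The ring $C/\mathfrak mC$ is a discrete valuation ring, and $C$ is a localization of an étale $V[x]$-algebra. Assume $g\neq0$ in $C$.

We first extract a scalar factor. Apply (S2) to the Gauss valuation ring $V[x]_{\mathfrak m[x]}$. It shows that $C_{\mathfrak mC}$ is a valuation ring with the same value group as $V$. Therefore $hg=ch'$ for some $c\in V$ and $h,h'\in C\setminus\mathfrak mC$. By (S3), $c\ne0$ and $h$ divides $h'$. Hence

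$$g=cg_1,\qquad g_1\notin\mathfrak mC.$$

We may take $c>0$, so that $c$ is a square in $V$. After inverting one element, we may assume that this factorization holds in $C_0$.

Next we show that $g_1$ is psd. Suppose it is negative under some homomorphism, and let $\mathfrak p$ be the kernel of that homomorphism on $V$. By Tarski's principle, $g_1$ is negative at a point of $C_0$ with values in the residue field of $V_{\mathfrak p}$. By (S1), this point lifts to $V_{\mathfrak p}\subset R$. At the lifted point $g=cg_1<0$, a contradiction.

If $g_1$ is a unit, (F2) completes the proof. Otherwise, by (F3), it suffices to show that $g_1$ is a sum of squares in $C/(g_1^2)$. This ring is Henselian by (S4). If its residue field is $\kappa(\sqrt{-1})$, then $-1$ is a square in it, and every element is a sum of squares.

Suppose the residue field is $\kappa$. Choose the coordinate $x$ to vanish at the closed point, and let $r$ be the order of $g_1$ in $C/\mathfrak mC$. By (S4) and Nakayama's lemma, $1,x,\ldots,x^{r-1}$ span $C/(g_1)$ over $V$. Hence

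$$W=eg_1$$

for some monic $W\in V[x]$ with $W\equiv x^r$ modulo $\mathfrak m$. Comparing orders modulo $\mathfrak m$ shows that $e$ is a unit.

All real roots of $W$ lie in $\mathfrak m$. For each $\xi\in\mathfrak m$, lifting the closed point to $x=\xi$ gives a Taylor expansion $C\to R[[x-\xi]]$. The image of $g_1$ is nonnegative in both orderings of $R((x-\xi))$. So every real root of $W$ has even multiplicity, and the residue of $e$ is positive. It follows that $W$ is a sum of two squares in $V[x]$, and that $e$ is a square in the Henselian ring $C/(g_1^2)$. Thus $g_1=W/e$ is a sum of squares in that ring. $\square$

*Proof of Lemma 2.1.* Choose finite-dimensional subspaces $U_1\subset U_2\subset\cdots$ with union $A$. If the lemma is false, there are $t_i\in\mathcal T$ such that $g_{t_i}$ is not a sum of squares from $U_i$.

Let $R$ be a nonprincipal ultrapower of $\mathbf R$, and $B$ the subring of elements bounded by an integer. The sequence $(t_i)$ defines $t\in B^p$ and an element $g=g_t$ of $A\otimes B$. We show that $g$ is a sum of squares in $A\otimes B$. The squares then come from a single space $U_l\otimes R$. By Łoś's theorem, infinitely many $g_{t_i}$ are sums of squares from $U_l$, which is a contradiction.

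Below, $\partial$ denotes a real linear combination of the three infinitesimal rotations of the sphere. These vector fields span the tangent plane at every point of $M$. By (b) and the Nullstellensatz,

$$\text{the elements } g,\ \partial g,\ \partial^2g\ \text{(for all }\partial)\text{ generate the unit ideal.}\tag{9}$$

The closed set $\mathcal T$ is a finite union of sets defined by nonstrict polynomial inequalities [17], and nonnegative elements of $B$ are squares. So any homomorphism from $A\otimes B$ to a real closed field maps $t$ into the extension of $\mathcal T$ to that field. By (a) and Tarski's principle, under any such homomorphism

$$g\ge0,\qquad\text{and}\qquad g=0\ \Longrightarrow\ \partial g=0,\ \ \partial^2g\ge0.\tag{10}$$

The hypothesis of (F1) holds in $A$ by Schmüdgen's theorem [18], and in $B$ by definition. It therefore holds in $A\otimes B$. Fix a maximal ideal $\mathfrak n$ of $A\otimes B$, and let $O$ be the localization at $\mathfrak n$. By (9), there are three cases.

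*Case 1: $g$ is a unit in $O$.* Then (F2) applies.

*Case 2: $g\in\mathfrak n$ and some $\partial g$ is a unit.* By (10), $O/(g^2)$ has no homomorphism to a real closed field. By (F2), $-1$ is a sum of squares in this ring, and hence so is every element. Now (F3) applies.

*Case 3: $g\in\mathfrak n$, $u=\partial g\in\mathfrak n$, and $\partial u$ is a unit.* Let $V$ be the localization of $B$ at $\mathfrak n\cap B$. Since $\partial u$ is a unit, the equation $u=0$ defines a smooth curve over $V$ near $\mathfrak n$. Lemma 2.2 gives

$$g=\sum_ih_i^2+\rho,\qquad h_i\in O,\quad\rho\in(u).$$

We can arrange that $\partial h_i\in(u^2)$. Indeed, if $\partial h=u^lh'$, then subtracting $u^{l+1}h'/((l+1)\partial u)$ from $h$ puts its derivative in $(u^{l+1})$, and does not change $h$ modulo $u$. We do this for $l=0$ and $l=1$.

Now $\partial\rho\equiv u$ modulo $u^2$. Since $\rho\in(u)$ and $\partial u$ is a unit, it follows that $\rho=eu^2$ for some $e\in O$. Computing $\partial^2\rho$ modulo $u$ in two ways gives

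$$2e\,\partial u\equiv1\pmod u.$$

So $e$ is a unit, and by (10) it is psd in $O/(g^2)$. By (F2) it is a sum of squares in that ring. Hence $g=\sum_ih_i^2+eu^2$ is a sum of squares modulo $g^2$, and (F3) applies.

In all cases $g$ is a sum of squares in $O$, and (F1) completes the proof. $\square$

### 2.4. Two snapshots

With two snapshots, the right-hand side of (7) can have rank two. We use this freedom to embed the Choi–Lam polynomial [19] in a family of dual constraints. The final scaling argument follows [8, 9].

*Proof of Theorem 2.2.* The set (6) projects onto the corresponding set for $m=2$, so we take $m=2$. Write $\lambda=u+\mathrm jv$ and $w=\|a\|_2^2$. For a pair $q=(q_1,q_2)$ of polynomials of degree less than $n$, and a point $\lambda_0$, define

$$E(\lambda)=1-\frac{\|q(\lambda_0+\lambda)\|_2^2}{w(\lambda_0+\lambda)}.$$

*Step 1: a pair with a degenerate zero.* On the unit disc let $\psi=\operatorname{artanh}\lambda$, $\theta=\operatorname{Im}\psi$, and

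$$h(\lambda)=\frac{e^{-\tau\lambda^{10}}}{\sqrt{2(1-\lambda^2)}}\,(e^{\mathrm j\psi},e^{-\mathrm j\psi}),\qquad\tau>0.$$

Since $2\theta=\arg(1-|\lambda|^2+2\mathrm jv)$, we have

$$H:=(1-|\lambda|^2)\|h\|_2^2=\cos2\theta\,\cosh2\theta\;e^{-2\tau\operatorname{Re}\lambda^{10}}.$$

We use the elementary inequalities

$$\log(\cos2\theta\cosh2\theta)\le-\tfrac83\theta^4,\qquad|\theta|\ge|v|/2,\qquad2\operatorname{Re}\lambda^{10}\ge|\lambda|^{10}-Kv^4|\lambda|^6,$$

where $K$ is a constant. The last one holds by homogeneity, because $2\operatorname{Re}\lambda^{10}>|\lambda|^{10}$ near the points $\pm1$.

Fix $\tau\le1/(6K)$. Then $H\le e^{-\tau|\lambda|^{10}}$ on the unit disc. Since $\theta=v(1+O(|\lambda|^2))$, we also have $1-H\ge\frac52v^4+\frac\tau2|\lambda|^{10}$ on a small disc $|\lambda|\le\delta$. All Taylor terms of $1-H$ of degree less than 10 are divisible by $v^4$.

The Fejér means of the Taylor series of $h$ converge to $h$ locally uniformly. They satisfy the same bound $e^{-\tau|\lambda|^{10}}$, because they are averages of rotations of $h$. Take a mean of high degree $l$, and restore its coefficients of degree at most 10 to those of $h$. The correction tends to zero as $l$ grows. For large $l$ we obtain a polynomial pair $\hat q$ such that $(1-|\lambda|^2)\|\hat q\|_2^2$ is less than 1 for $\delta\le|\lambda|\le1$, and differs from $H$ by an arbitrarily small multiple of $|\lambda|^{11}$ for $|\lambda|\le\delta$.

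Fix $\hat q$ and let $n$ grow. In the open unit disc, $w=(1-|\lambda|^{2n})/(1-|\lambda|^2)$. Near the unit circle $w$ becomes uniformly large, and outside the disc $w\ge(n-l)|\lambda|^{2l}$. So for all large $n$, the function $\hat E$ associated with $q=\hat q$ and $\lambda_0=0$ has these properties:

1. $\hat E>0$ for $\delta\le|\lambda|\le\infty$;
2. $\hat E\ge2v^4+\frac\tau4|\lambda|^{10}$ for $|\lambda|\le\delta$;
3. all Taylor terms of $\hat E$ of degree less than 10 are divisible by $v^4$.

Fix such an $n$.

*Step 2: perturbation.* Let $J(q,\lambda_0)$ be the vector of Taylor coefficients of $u^iv^l$ in $E$, for $l\le3$ and $i+l\le10$. We claim that the derivative of $J$ with respect to $q$ is surjective at $(\hat q,0)$.

The vectors $\hat q(0)$ and $\hat q'(0)$ are orthonormal. A variation $\alpha\lambda^i\hat q(0)+\beta\lambda^{i-1}\hat q'(0)$ of $q$, with $\beta=0$ if $i=0$, therefore changes $E$ to first order by

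$$-2\operatorname{Re}(\alpha\lambda^i+\beta\lambda^{i-1}\bar\lambda)+O(|\lambda|^{i+1}).$$

The leading terms form a real space of dimension $\min\{i+1,4\}$. They are biharmonic, so no nonzero one is divisible by $v^4$. They can therefore match any coefficients of $u^{i-l}v^l$, $l\le3$. The claim follows by induction on $i$.

For $\gamma>0$ and $|\epsilon|<1$ define

$$T_\epsilon=\gamma(u^4-3\epsilon^2u^2)v^2+\gamma^2\epsilon^6u^2.$$

The arithmetic-geometric mean inequality gives $v^4+T_\epsilon\ge0$.

Let $\lambda_0$ and $\gamma$ be small. The implicit function theorem gives pairs $q_\epsilon$ close to $\hat q$, analytic and semialgebraic in $\epsilon$, such that the coefficients listed in $J$ vanish for $E_\epsilon-\hat E-T_\epsilon$. By Taylor's theorem, on $|\lambda|\le\delta$ this difference is bounded by an arbitrarily small multiple of $v^4+|\lambda|^{11}$. Property 2 then gives $E_\epsilon\ge v^4+T_\epsilon\ge0$ on that disc. Property 1 and continuity give $E_\epsilon>0$ elsewhere. Thus $\|q_\epsilon\|_2^2\le w$ everywhere.

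Give $u,v,\epsilon$ the weights $1,2,1$. By property 3, the part of lowest weight in the Taylor series of $E_\epsilon$ is

$$cv^4+T_\epsilon,\qquad c>0.\tag{11}$$

*Step 3: contradiction.* Suppose (6) is semidefinite representable. Then there is a semialgebraic map $\phi$ from (6) to some $\mathbf R^r$ such that every affine function that is nonnegative on (6) equals $\|S\phi\|_2^2$ for a matrix $S$. This is [8, theorem 3.4]; see also [9, theorem 7].

Regard $\phi$ as a function of $(\lambda,x)$ through the atom $a(\lambda)x^H/\sqrt{w(\lambda)}$. It is analytic on a dense open set. Choose $(\lambda_0,x_0)$ in that set, with $\lambda_0$ small enough for step 2. On a neighborhood of this point, we may assume that the components of $\phi$ are linearly independent. After multiplying $q_\epsilon$ by a fixed unitary matrix, we may also assume that $q_0(\lambda_0)$ is a positive multiple of $x_0$.

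The function $1-\operatorname{Re}(x^Hq_\epsilon(\lambda))/\sqrt{w(\lambda)}$ is the restriction to the atoms of a nonnegative affine function on (6). It therefore equals $\|S(\epsilon)\phi\|_2^2$, where $S(\epsilon)$ can be chosen semialgebraic. Linear independence implies that $S(\epsilon)$ is bounded. By Puiseux's theorem, for some integer $p\ge1$ the function $S(\sigma^p)$, $\sigma>0$, extends analytically to $\sigma=0$.

Substitute $x=q_\epsilon/\|q_\epsilon\|_2$ and $\epsilon=\sigma^p$. This expresses $1-\sqrt{1-E_\epsilon}$ as a sum of squares of power series in $u,v,\sigma$. Take the terms of lowest weight and set $\sigma=1$. By (11), the polynomial

$$cv^4+\gamma u^4v^2-3\gamma u^2v^2+\gamma^2u^2$$

is a sum of squares of polynomials. Its Newton polygon allows only the monomials $v^2$, $u^2v$, $u$, and $uv$ in these polynomials. The coefficient of $u^2v^2$ must then be nonnegative, a contradiction. $\square$

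## 3. EXAMPLES

### 3.1. Identification of stable systems

Shah, Bhaskar, Tang, and Recht [5] regularize system identification with the atoms $(1-|\lambda|^2)/(z-\lambda)$, and compute the norm approximately by discretizing the poles. We consider the first $n$ impulse response coefficients, with poles anywhere in the unit disc:

$$\mathcal D=\{\gamma(1-|\lambda|^2)a(\lambda)\mid|\gamma|=1,\ |\lambda|\le1\},\qquad a(\lambda)=(1,\lambda,\ldots,\lambda^{n-1}).$$

Parameterize the disc by $\lambda=s_1+\mathrm js_2$ with $s\in S^2$, so that $1-|\lambda|^2=s_3^2$. The dual unit ball is the compact set of vectors $q$ for which

$$g=1-s_3^4\,|q^Ha(s_1+\mathrm js_2)|^2$$

is nonnegative on $S^2$.

At a complex zero of $g$ we have $s_3\ne0$, so $\lambda$ and $\zeta=s_1-\mathrm js_2$ are local coordinates. A triple zero would give (7) with $w=(1-\lambda\zeta)^{-2}$. This is impossible, because

$$ww_{\lambda\zeta}-w_\lambda w_\zeta=2(1-\lambda\zeta)^{-6}\neq0.$$

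Lemma 2.1 therefore applies with $D=1$. As in the proof of theorem 2.1, there is a $k$, depending only on $n$, such that $\|y\|_{\mathcal D}$ is the optimal value of

$$\begin{array}{ll}\text{minimize}&(L(1)+z)/2\\ \text{subject to}&\begin{bmatrix}L(s_3^4aa^H)&y\\y^H&z\end{bmatrix}\succeq0\\[8pt] &L(p^2)\ge0\quad\text{for all real }p\text{ with }\deg p\le k.\end{array}$$

The variables are $z$ and a real linear functional $L$ on the polynomials of degree at most $2k$ on $S^2$.

### 3.2. Symmetric binary tensors

Let $a(\lambda)$ have the entries $\binom di^{1/2}\lambda^i$, $i=0,\ldots,d$. This is the null vector of a bidiagonal pencil. The atoms (3) are the coordinates of the symmetric tensors $x^{\otimes d}$, for unit vectors $x\in\mathbf C^2$.

The atomic norm is thus the symmetric nuclear norm, for which moment relaxations were proposed in [20]. Its dual is the spectral norm, which determines the geometric measure of entanglement of a symmetric state of $d$ qubits.

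Here $\Omega=d(1+|\lambda|^2)^{2d-2}$, so $D$ is constant, and (5) uses the ordinary moment matrices on $S^2$. For every order $d$, one level of this hierarchy computes the nuclear norm of all complex symmetric binary tensors exactly.

The spectral norm is also semidefinite representable. By (8), it is at most one at $q$ if and only if there is a matrix $P\succeq qq^H$ such that $\omega_N(\|a\|_2^2-a^HPa)$ is a sum of squares from $\mathcal P_k$.

## 4. CONCLUSION

On a line or circle, the formulation of [1] is exact for every pencil and every number of snapshots. On the whole closed plane, an exact SDP survives for one snapshot and generic nullity one, and can fail when either number is two. The positive result does not come from a factorization of $X$. It comes from the fact that a product $q_1(\lambda)q_2(\zeta)$ cannot agree with $w$ to second order where $\Omega\neq0$.

The proof of lemma 2.1 gives no estimate of $N_0$, so theorem 2.1 establishes exactness but not computational efficiency. It also does not cover regions with a boundary on which the dual constraint can be active. Natural next steps are to bound $N_0$ and to find the smallest $n_0$ in theorem 2.2, which is at least 5 by [6].

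## 5. REFERENCES

[1] H.-H. Chao and L. Vandenberghe, "Extensions of semidefinite programming methods for atomic decomposition," in *Proc. IEEE ICASSP*, 2016.

[2] H.-H. Chao and L. Vandenberghe, "Semidefinite representations of gauge functions for structured low-rank matrix decomposition," *SIAM Journal on Optimization*, vol. 27, 2017.

[3] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[4] Y. Li and Y. Chi, "Off-the-grid line spectrum denoising and estimation with multiple measurement vectors," *IEEE Transactions on Signal Processing*, vol. 64, 2016.

[5] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht, "Linear system identification via atomic norm regularization," in *Proc. 51st IEEE Conference on Decision and Control*, 2012.

[6] R. Hildebrand, "Semi-definite representations for sets of cubics on the 2-sphere," 2021, arXiv:2103.13270.

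[7] C. Scheiderer, "Semidefinite representation for convex hulls of real algebraic curves," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018.

[8] C. Scheiderer, "Spectrahedral shadows," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018.

[9] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2," 2019, arXiv:1905.02575.

[10] C. Scheiderer, "Sums of squares on real algebraic surfaces," *Manuscripta Mathematica*, vol. 119, 2006.

[11] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, 2001.

[12] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Mathematical Programming*, vol. 146, 2014.

[13] C. Scheiderer, "Non-existence of degree bounds for weighted sums of squares representations," *Journal of Complexity*, vol. 21, 2005.

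[14] F. R. Gantmacher, *The Theory of Matrices*, vol. 2, Chelsea, 1959.

[15] C. Scheiderer, "On sums of squares in local rings," *Journal für die reine und angewandte Mathematik*, vol. 540, 2001.

[16] The Stacks Project Authors, *The Stacks Project*, chapters "Commutative Algebra" and "More on Algebra."

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] K. Schmüdgen, "The K-moment problem for compact semi-algebraic sets," *Mathematische Annalen*, vol. 289, 1991.

[19] M.-D. Choi and T.-Y. Lam, "Extremal positive semidefinite forms," *Mathematische Annalen*, vol. 231, 1977.

[20] J. Nie, "Symmetric tensor nuclear norms," *SIAM Journal on Applied Algebra and Geometry*, vol. 1, 2017.
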